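\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\calS}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\calL}{\mathcal L}
\newcommand{\ue}{\underline{\eta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\fwame}{\textsc{FW-AME}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof for Active Exploration in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tarbouriech and Lazaric that their algorithm \fwame{} for active exploration in Markov decision processes has regret $\wt O(t^{-1/3})$. In place of the Frank-Wolfe recursion on the regret, we follow the inverse of the estimation loss. This quantity never decreases, and the Cauchy-Schwarz inequality shows that it grows at almost the optimal speed. The only probabilistic tool is the Azuma-Hoeffding inequality. The proof does not need reversibility, and it also shows that the same algorithm with shorter episodes has regret $\wt O(t^{-1/2})$.
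\end{abstract}

\section{Introduction}

In \textit{active exploration}, a learner moves through a Markov decision process (MDP) to estimate the mean of a random variable attached to each state. Noisy states deserve more visits, but their variances must be learned along the way. \citet{TL19} introduced this problem together with \fwame, an optimistic Frank-Wolfe algorithm. Their main result (Thm.~1 there) is that its loss after $t$ steps exceeds the optimal asymptotic loss by at most $\wt O(t^{-1/3})$.

Their proof bounds the smoothness constant of the loss and derives a perturbed recursion on the regret. One perturbation is controlled by a spectral Bernstein inequality for Markov chains \citep{Paulin}, and the other through an auxiliary optimization problem. The recursion is then solved from the end of a burn-in phase by comparison with a second sequence.

This paper makes three contributions: \textbf{1)} we replace the smoothness bound, the recursion and the auxiliary problem by one elementary inequality (Lem.~\ref{lem:step}) and a telescoping sum, in which the early episodes can simply be dropped; \textbf{2)} we derive all the required concentration from the Azuma-Hoeffding inequality, with no spectral theory; \textbf{3)} with no further argument, we obtain a leading term that does not depend on mixing, and the rate $\wt O(t^{-1/2})$ for episodes of linearly growing length.

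\medskip\noindent\textbf{Related work.}
The original proof adapts the bandit analysis of \citet{BP17}. It has been extended to other objectives and to unknown dynamics by \citet{TSPGL20} and \citet{Gu26a,Gu26b,Gu26c}, each time with the rate $t^{-1/3}$. The lightest version we know is that of \citet{Gu26a}. There the objective is known, so one perturbation disappears, but the smoothness bound, the spectral concentration, the burn-in and the recursion remain. Analyses for finite-horizon MDPs also rest on smoothness \citep{WJ22,MJK23}. \citet{Cheung19} obtains the rate $t^{-1/2}$ for known Lipschitz objectives, using a different algorithm that switches policies adaptively.

Our ingredients have precedents. The inverse loss is the information function of A-optimal design \citep{Puk06}. Comparing a greedy step with a fractional optimum by Cauchy-Schwarz is familiar from deterministic algorithms for that problem \citep{MSTX19,LZ22}, and taking reciprocals to sum a quadratic decrease is standard for gradient descent \citep{Nes04}. Prop.~\ref{prop:visits} uses the martingale of the Poisson equation \citep{GO02}, bounded by hitting times as in \citet{Moulos20} and summed across episodes as in \citet{JOA10} and \citet{Cheung19}. Prop.~\ref{prop:var} is the usual variance bound \citep{AGS10,CLGMA11}. What we add is the observation that these ideas together make the Frank-Wolfe analysis of \fwame{} unnecessary.

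\section{Preliminaries}

\textbf{Active exploration in MDPs.}
We use the setting of \citet{TL19}. The MDP has a set $\calS$ of $S$ states, a finite action set $\A$ and transition probabilities $p(s'|s,a)$. Its trajectory is $s_1,a_1,s_2,\dots$ Each arrival at $s$ produces an independent observation in $[0,R]$, drawn from a fixed distribution with unknown variance $\sigma^2(s)$. We write $T_t(s)$ for the number of observations of $s$ at time $t$. Their empirical variance $\wh\sigma^2_t(s)$ is the mean of their squares minus the square of their mean. Let $\Sigma=\sum_s\sigma^2(s)$. We suppose $\Sigma>0$, since otherwise the loss below is identically zero.

\begin{assumption}\label{asm:counter}
Every state starts with one observation, so that $T_t(s)=1+\sum_{i=2}^t\mathbb I\{s_i=s\}$.
\end{assumption}

\begin{assumption}\label{asm:ergodic}
The model $p$ is known, and every stationary policy $\pi$ induces an ergodic (in particular, irreducible) chain $P_\pi$ on $\calS$.
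\end{assumption}

For a distribution $\lambda$ on $\calS\times\A$, let $\lambda(s)=\sum_a\lambda(s,a)$. Inner products are always over states. Let $\Lambda$ be the set of distributions such that $\lambda(s)=\sum_{s',a}p(s|s',a)\lambda(s',a)$ for all $s$. This condition says that the marginal of $\lambda$ is stationary under the policy $\pi_\lambda(a|s)=\lambda(s,a)/\lambda(s)$. The loss of a positive vector $N$ indexed by states is
\[
\calL(N)=\frac1S\sum_{s\in\calS}\frac{\sigma^2(s)}{N(s)},
\]
and $\lambda^\star$ denotes a minimizer of $\calL$ over $\Lambda$. The algorithm takes a parameter $\ue>0$ and works in $\Lambda_{\ue}=\{\lambda\in\Lambda:\lambda(s)\ge2\ue\text{ for all }s\}$. As in the original proof, $\ue$ is taken small enough that $\lambda^\star\in\Lambda_{\ue}$. App.~\ref{app:asm} shows that this condition cannot be dropped.

\medskip\noindent\textbf{Technical tools.}
We use the Azuma-Hoeffding inequality in the following form \citep[Lem.~A.7]{CBL06}. Let $Z_1,\dots,Z_n$ be martingale differences, each lying in an interval of length $c$ determined by the past. Then for every $L>0$,
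\begin{equation}\label{eq:azuma}
\mathbb P\big(Z_1+\dots+Z_n>c\sqrt{nL}\big)\le e^{-2L}.
\end{equation}

Let $H$ be the largest expected time to reach one state from another under a policy $\pi_\lambda$ with $\lambda\in\Lambda_{\ue}$. It is finite: by Asm.~\ref{asm:ergodic}, expected hitting times solve a nonsingular linear system, so they are continuous on the compact set of stationary policies.

Fix $\delta\in(0,1)$ and integers $0=n_0<n_1<\cdots$ with $n_k\ge k^2$, and put $L_k=\log(4Sn_k/\delta)$. Episode $k$ consists of the $\tau_k=n_k-n_{k-1}$ steps $n_{k-1}<t\le n_k$. We denote by $\nu_k(s)$ the number of these steps with $s_t=s$. The next two consequences of \eqref{eq:azuma} are proved in App.~\ref{app:proofs}.

\begin{proposition}\label{prop:visits}
Suppose that episode $k$ follows $\pi_{\psi_k}$ with $\psi_k\in\Lambda_{\ue}$, and let $r_k:\calS\to[0,\infty)$ satisfy $\ip{r_k}{\psi_k}\le1$. Both $\psi_k$ and $r_k$ may depend on the history before the episode. With probability at least $1-\delta/(4S)$, for all $K\ge1$,
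\[
\sum_{k=1}^K\ip{r_k}{\nu_k}\ge\sum_{k=1}^K\tau_k\ip{r_k}{\psi_k}-2H\sqrt{n_KL_K}.
\]
\end{proposition}

\begin{proposition}\label{prop:var}
With probability at least $1-\delta/2$, for all $t\ge1$ and $s\in\calS$,
\[
|\wh\sigma_t^2(s)-\sigma^2(s)|\le\alpha_t(s):=5R^2\sqrt{\frac{\log(4St/\delta)}{T_t(s)}}.
\]
\end{proposition}

\section{The Inverse Loss}

\subsection{A One-Step Inequality}

We apply $\calL$ to visit counts rather than to frequencies. Then $1/\calL$ can only increase as samples arrive. Along the ideal counts $n\lambda^\star$, it gains exactly $1/\calL(\lambda^\star)$ per step. The following lemma compares the gain from any batch of samples with this benchmark.

\begin{lemma}\label{lem:step}
Let $N$ be a positive vector and $g(s)=\sigma^2(s)/(SN(s)^2)$. If $0\le\nu(s)\le uN(s)$ for all $s$, then
\[
\frac{\calL(\lambda^\star)}{\calL(N+\nu)}-\frac{\calL(\lambda^\star)}{\calL(N)}\ \ge\ \frac1{1+u}\,\frac{\ip g\nu}{\ip g{\lambda^\star}}.
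\]
\end{lemma}

\begin{proof}
We have
\begin{align*}
\calL(N)-\calL(N+\nu)&=\sum_s\frac{g(s)\nu(s)}{1+\nu(s)/N(s)}\ge\frac{\ip g\nu}{1+u},\\
\calL(N)\,\calL(N+\nu)&\le\calL(N)^2\le\calL(\lambda^\star)\,\ip g{\lambda^\star},
\end{align*}
where the last step is Cauchy-Schwarz. Divide the first line by the second.
\end{proof}

\subsection{Learning Algorithm}

Let $N_k=T_{n_k}$ be the counts after $k$ episodes. In episode $k\ge2$, \fwame{} executes $\pi_{\psi_k}$, where
\begin{equation}\label{eq:alg}
\psi_k\in\operatorname*{argmax}_{\lambda\in\Lambda_{\ue}}\ip{g_k^+}{\lambda},
\qquad
g_k^+(s)=\frac{\wh\sigma^2_{n_{k-1}}(s)+\alpha_{n_{k-1}}(s)}{S\,N_{k-1}(s)^2}.
\end{equation}
The first episode may use any $\psi_1\in\Lambda_{\ue}$. This is Alg.~1 of \citet{TL19}, whose optimistic gradient equals $-Sn_{k-1}^2g_k^+$. In their notation, episode $K+1$ starts at time $t_{K+1}=n_K+1$ with empirical frequency $\wt\lambda_{K+1}=N_K/n_K$.

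\begin{theorem}\label{thm:main}
Let $n_k=\tau_1k^m$ with $m\in\{2,3\}$, and define
\[
\varepsilon_k=\frac6{\ue k}+C\sqrt{\frac{L_k}{n_k}},
\qquad C=6H+\frac{8R^2}{\Sigma\,\ue^{7/2}}.
\]
Under Asm.~\ref{asm:counter} and~\ref{asm:ergodic}, with probability at least $1-\delta$, \fwame{} satisfies
\begin{equation}\label{eq:main}
(1-4\varepsilon_K)\,\calL(\wt\lambda_{K+1})\le\calL(\lambda^\star)\qquad\text{for all }K\ge1.
\end{equation}
In particular, $\calL(\wt\lambda_{K+1})-\calL(\lambda^\star)\le8\varepsilon_K\calL(\lambda^\star)$ whenever $\varepsilon_K\le1/8$, so that
\[
\calL(\wt\lambda_K)-\calL(\lambda^\star)=\wt O\big(t_K^{-1/m}\big).
\]
\end{theorem}

The case $m=3$ is the schedule $t_k=\tau_1(k-1)^3+1$ and gives Thm.~1 of \citet{TL19}.

\medskip\noindent\textbf{Sketch of the proof.}
Up to the error in the variances, $\psi_k$ maximizes $\ip g\cdot$ for the vector $g$ of Lem.~\ref{lem:step}. By Prop.~\ref{prop:visits}, the visits $\nu_k$ behave on aggregate like $\tau_k\psi_k$. The ratio $\ip g{\nu_k}/\ip g{\lambda^\star}$ is therefore about $\tau_k$ or more. Summing over episodes shows that $\calL(\lambda^\star)/\calL(N_K)$ is about $n_K$ or more, which is \eqref{eq:main}. The complete proof is in App.~\ref{app:main}.

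\medskip\noindent\textbf{Remark (rate).}
\citet{TL19} ask whether the gap between their rate and the bandit rate $t^{-1/2}$ is intrinsic. The case $m=2$ shows that it is not. Their analysis favors $m=3$ because it pays for the fluctuation of each episode separately, whereas Prop.~\ref{prop:visits} lets these fluctuations cancel.

\medskip\noindent\textbf{Remark (problem-dependent constants).}
For $m=3$, the leading term of the regret bound is $48\calL(\lambda^\star)/(\ue K)$. Unlike the original one, it contains no logarithm and no mixing parameter. These appear only in the term of order $n_K^{-1/2}$, which carries a higher power of $1/\ue$ than the original bound. A small $\Sigma$ does no harm. Once $n_K\ge16H^2L_K$, inequality \eqref{eq:counts} below gives $\calL(\wt\lambda_{K+1})\le\Sigma/(S\ue)$, so \eqref{eq:main} bounds the regret by $4\varepsilon_K\Sigma/(S\ue)$.

\section{The Role of Mixing}

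\citet{TL19} also assume that every $P_\pi$ is reversible, and they express their constants through the smallest spectral gap $\gamma_{\min}$. Thm.~\ref{thm:main} does not use this assumption. The following lemma, proved in App.~\ref{app:proofs}, serves only to restate our bound in their parameters.

\begin{lemma}\label{lem:gap}
If every $P_\pi$ is reversible with spectral gap at least $\gamma_{\min}$, then $H\le1/(\ue\,\gamma_{\min})$.
\end{lemma}

\section{Conclusion and Extensions}

The guarantee of \fwame{} follows from the almost linear growth of the inverse loss. The argument uses the specific form of $\calL$, so it does not replace the Frank-Wolfe analysis for general smooth objectives. Two questions remain: \textit{(1)} whether an equally short proof covers unknown dynamics; \textit{(2)} whether the restriction to $\Lambda_{\ue}$ can be removed from the algorithm without paying for the smallest stationary probability over all policies.

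\appendix

\section{Relaxing assumptions}\label{app:asm}

\textbf{The choice of $\ue$.}
\citet{TL19} use $\lambda^\star\in\Lambda_{\ue}$ when they compare the Frank-Wolfe direction with $\lambda^\star$, and they discuss this choice after their theorem. \citet{TSPGL20} state it as an assumption. Without it, our proof gives \eqref{eq:main} with $\lambda^\star$ replaced by any point of $\Lambda_{\ue}$, but the regret need not vanish. For example, take two states, let action $i$ lead to state $i$ with probability $0.9$, and let $\sigma(2)=4\sigma(1)$. The optimal frequencies are $(0.2,0.8)$, while for $\ue=0.2$ inequality \eqref{eq:counts} forces $\liminf_K\wt\lambda_K(1)\ge0.4$.

\medskip\noindent\textbf{Assumption~\ref{asm:counter}.}
In their appendix, \citet{TL19} drop the initial observations and observe $s_1$ instead, so that $N_k=\nu_1+\dots+\nu_k$. Our proof covers this convention too. If $N_{k-1}$ has a zero entry, allow any $\psi_k\in\Lambda_{\ue}$, and set $1/\calL(N_{k-1})=0$ and $r_k=0$ in App.~\ref{app:main}. By Step~1 there, on the good event this happens only in episodes with $\varepsilon_k\ge1$, where $r_k$ is zero anyway.

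\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:visits}]
Fix an episode $k$ and let $P$ be its transition kernel. Let $h_s(y)\in[0,H]$ be the expected time to reach $s$ from $y$ under $P$, with $h_s(s)=0$. Conditioning on the first step gives $(h_s-Ph_s)(y)=1$ for $y\ne s$. Stationarity gives $\ip{h_s-Ph_s}{\psi_k}=0$, which determines the value at $s$. Writing $\mathbb I_s$ for the indicator of $s$, we get
\begin{equation}\label{eq:poisson}
h_s-Ph_s=1-\mathbb I_s/\psi_k(s).
\end{equation}
Hence $f_k=\sum_sr_k(s)\psi_k(s)h_s$ takes values in $[0,H]$ and satisfies $f_k-Pf_k=\ip{r_k}{\psi_k}-r_k$. Evaluating this at $s_t$ and summing over the episode yields
\[
\tau_k\ip{r_k}{\psi_k}-\ip{r_k}{\nu_k}
=f_k(s_{n_{k-1}+1})-f_k(s_{n_k+1})+\sum_{t=n_{k-1}+1}^{n_k}Z_t,
\]
where $Z_t=f_k(s_{t+1})-(Pf_k)(s_t)$. Over $K$ episodes, the boundary terms add up to at most $HK\le H\sqrt{n_KL_K}$. The $Z_t$ of all episodes form a single martingale difference sequence, to which \eqref{eq:azuma} applies with $c=H$. So $\sum_{t\le n_K}Z_t\le H\sqrt{n_KL_K}$ for all $K$, except with probability at most $\sum_K(\delta/(4Sn_K))^2\le\delta/(4S)$.
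\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Draw in advance the i.i.d.\ sequence of observations of each state. Fix $s$ and $j\ge1$, and let $d=\sqrt{\log(4Sj/\delta)/j}$. By \eqref{eq:azuma}, except with probability $4(\delta/(4Sj))^2$, the mean of the first $j$ observations is within $Rd$ of its expectation and the mean of their squares is within $R^2d$ of its expectation. Their empirical variance is then within $R^2d+2R\cdot Rd=3R^2d$ of $\sigma^2(s)$. The failure probabilities sum over $s$ and $j$ to at most $\delta/2$. Now take $j=T_t(s)\le t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix $\psi\in\Lambda_{\ue}$ with kernel $P$, and a state $s$. Let $M=\max_yh_s(y)$ and $\bar h=\ip{h_s}\psi$. We may assume $M>0$. For a reversible chain, $\gamma_{\min}\operatorname{Var}_\psi(f)\le\ip{f\cdot(f-Pf)}\psi$ for every function $f$ \citep[Ch.~13]{LP17}. For $f=h_s$, the right-hand side equals $\bar h\le M$ by \eqref{eq:poisson}. Since $h_s$ takes both values $0$ and $M$, we also have $\operatorname{Var}_\psi(h_s)\ge2\ue\,(\bar h^2+(M-\bar h)^2)\ge\ue M^2$. Thus $M\le1/(\ue\,\gamma_{\min})$.
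\end{proof}

\section{Proof of Thm.~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

Both schedules satisfy $\tau_k\le3n_k/k$, and $n_k/k^2$ is nondecreasing and at least $1$. If $\varepsilon_k\ge1$, as is the case for $k=1$, set $r_k=0$. Otherwise set
\[
g_k(s)=\frac{\sigma^2(s)}{S\,N_{k-1}(s)^2},
\qquad
r_k=(1-\varepsilon_k)\,\frac{g_k}{\ip{g_k}{\psi_k}}.
\]
In both cases $1-\varepsilon_k\le\ip{r_k}{\psi_k}\le1$. We apply Prop.~\ref{prop:visits} to $(r_k)_k$ and, for each state $s$, to $(\mathbb I_s/\psi_k(s))_k$. These $S+1$ conclusions and that of Prop.~\ref{prop:var} hold together with probability at least $1-\delta$. We work on this event. Since $\psi_k(s)\ge2\ue$, for all $K$ and $s$,
\begin{equation}\label{eq:counts}
N_K(s)\ge2\ue\sum_{k=1}^K\frac{\nu_k(s)}{\psi_k(s)}\ge2\ue\,\big(n_K-2H\sqrt{n_KL_K}\big).
\end{equation}

\subsection{Core of the proof}

We claim that for every $k\ge2$,
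\begin{equation}\label{eq:gain}
\frac{\calL(\lambda^\star)}{\calL(N_k)}-\frac{\calL(\lambda^\star)}{\calL(N_{k-1})}\ge\ip{r_k}{\nu_k}.
\end{equation}
If $\varepsilon_k\ge1$, this holds because $N_k=N_{k-1}+\nu_k\ge N_{k-1}$. So let $\varepsilon_k<1$. Then $k>6$, and hence $n:=n_{k-1}\ge n_k/2$. Put
\[
z=\sqrt{\frac{L_{k-1}}n},\qquad u=\frac6{\ue k},\qquad v=\frac{5R^2z}{\Sigma\,\ue^{7/2}}.
\]
As $z\le\sqrt{2L_k/n_k}$, the definition of $\varepsilon_k$ gives $u+v+4Hz\le\varepsilon_k<1$.

\medskip\noindent\textbf{Step 1 (counts).}
Since $4Hz\le1$, inequality \eqref{eq:counts} gives $\ue n\le N_{k-1}(s)\le n$. Therefore $\nu_k(s)\le\tau_k\le6n/k\le uN_{k-1}(s)$.

\medskip\noindent\textbf{Step 2 (optimism).}
By Prop.~\ref{prop:var} and the two bounds on $N_{k-1}$, for every $s$,
\[
0\le g_k^+(s)-g_k(s)\le\frac{2\alpha_n(s)}{S\,N_{k-1}(s)^2}\le\frac{10R^2z}{S\,\ue^{5/2}n^2}=v\,\frac{2\ue\Sigma}{Sn^2}\le v\,\ip{g_k}{\psi_k}.
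\]
Together with \eqref{eq:alg} and $\lambda^\star\in\Lambda_{\ue}$, this gives
\[
\ip{g_k}{\lambda^\star}\le\ip{g_k^+}{\lambda^\star}\le\ip{g_k^+}{\psi_k}\le(1+v)\ip{g_k}{\psi_k}.
\]
The claim \eqref{eq:gain} now follows from Lem.~\ref{lem:step}, because $\frac1{(1+u)(1+v)}\ge1-u-v\ge1-\varepsilon_k$.

\medskip\noindent\textbf{Step 3 (summation).}
Recall that $\calL(\wt\lambda_{K+1})=n_K\calL(N_K)$ and $r_1=0$. Summing \eqref{eq:gain} and using Prop.~\ref{prop:visits}, we obtain
\[
n_K\,\frac{\calL(\lambda^\star)}{\calL(\wt\lambda_{K+1})}
\ge\sum_{k=1}^K\ip{r_k}{\nu_k}
\ge n_K-\sum_{k=1}^K\tau_k\varepsilon_k-2H\sqrt{n_KL_K}.
\]
The sequence $n_k\varepsilon_k/k=6n_k/(\ue k^2)+C\sqrt{L_kn_k/k^2}$ is nondecreasing, so
\[
\sum_{k=1}^K\tau_k\varepsilon_k\le3\sum_{k=1}^K\frac{n_k\varepsilon_k}k\le3n_K\varepsilon_K.
\]
Since also $2H\sqrt{n_KL_K}\le n_K\varepsilon_K$, we conclude that $\calL(\lambda^\star)/\calL(\wt\lambda_{K+1})\ge1-4\varepsilon_K$, which is \eqref{eq:main}. The remaining assertions follow from $1/(1-x)\le1+2x$ on $[0,1/2]$ and $1/K=(\tau_1/n_K)^{1/m}$.\hfill$\square$

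\end{document}
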